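# When the Advantage Is a Baseline: A Short Proof of the Signal Dilution Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Only some turns of a multi-turn episode can change the distribution of its return, and their expected fraction is the *decision density* $\rho$. Pernot and Retault (2026) proved that, under non-degeneracy assumptions, exact turn-level credit assignment improves the gradient signal-to-noise ratio over trajectory-level credit assignment by a factor $\Theta(\rho^{-1/2})$. We give a shorter proof of the full result. It rests on one identity: at a routine state, the conditional mean of a function of the group's returns does not depend on the action. Applied to the return, the identity makes the exact advantage zero. Applied to the trajectory-level advantage, it makes that advantage a baseline. One moment estimate and the triangle inequality finish the proof. The argument needs fewer hypotheses than the original, does not require discrete actions, and also yields the pooled and imperfect-critic versions.

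## 1. Introduction

A policy-gradient method must decide how to weight each turn of an episode. Methods with a critic compute a separate weight for every turn. Critic-free methods such as GRPO (Shao et al., 2024) use one weight for the whole episode, including the *routine* turns whose actions cannot affect the return distribution. Pernot and Retault (2026), hereafter PR, call the resulting noise *signal dilution*. Their main theorem, Proposition 3.2, states that it costs a factor $\Theta(\rho^{-1/2})$ in signal-to-noise ratio (SNR).

Their proof, the only one we know, passes through three intermediate results. The first shows that routine turns carry no trajectory-level signal. It freezes the other rollouts of the group, introduces an auxiliary mean for each action, and expands a sum over a discrete action set. The second adds a separate argument for the turn-level estimator. The third bounds two means and two variances.

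We replace the first two results with an identity whose proof is a single observation about a product measure. After that, only one quantity depends on $\rho$ to leading order, and we estimate it directly. This last estimate uses the same conditioning step and triangle inequality as PR. Section 4 shows that the triangle inequality cannot be replaced by additivity of variances.

**Contributions.** We (i) derive the routine cancellations of both estimators from one identity; (ii) prove the $\Theta(\rho^{-1/2})$ law from the definitions, without PR's Assumption A2(a) and, for finite action sets, without their condition on the policy's support; (iii) recover their pooled and imperfect-critic results; (iv) show that the same identity computes the routine variance exactly.

## 2. Preliminaries

The model, definitions and assumptions are those of PR. We use none of their results.

### 2.1 Environment model

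A policy $\pi_\theta$, differentiable in $\theta\in\mathbb R^d$, acts for $T$ turns in an MDP and receives a terminal return $R\in[0,1]$. States include the turn index. A group consists of $G$ independent rollouts. We follow one of them, with states $s_t$, actions $a_t$ and return $R$, and write $R'$ for the vector of the other $G-1$ returns.

The score $u_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ satisfies the *score identity*
$$\mathbb E[u_t\mid s_t]=0.$$
For finite action sets this is automatic. The total probability of the currently supported actions is at its maximum value $1$, so its gradient, which is $\mathbb E[u_t\mid s_t]$, vanishes. For infinite action sets we assume the usual differentiation under the sum or integral, as PR do in proving their Lemma 3.1.

### 2.2 The two estimators

The turn-level estimator with a perfect critic is
$$\hat g_{\rm turn}=\sum_{t=0}^{T-1}A_tu_t,\qquad A_t=\mathbb E[R\mid s_t,a_t]-\mathbb E[R\mid s_t].$$
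The trajectory-level estimator is
$$\hat g_{\rm traj}=\hat A\sum_{t=0}^{T-1}u_t,\qquad \hat A=\psi(R,R').$$
Here $\psi$ is any measurable function, for example GRPO's group normalization. As in PR, $|\hat A|\le M_A$ almost surely and each $\hat Au_t$ is integrable.

### 2.3 Signal-to-noise ratio

For a random scalar or vector $X$, let $\operatorname{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$. This is an $L^2$ norm after centering, so it obeys the triangle inequality. The coordinate-wise and pooled SNRs are
$$\mathrm{SNR}_k(\hat g)=\frac{|\mathbb E\hat g_k|}{\operatorname{sd}(\hat g_k)},\qquad \mathrm{SNR}(\hat g)=\frac{\|\mathbb E\hat g\|}{\operatorname{sd}(\hat g)}.$$

## 3. The Signal Dilution Law

### 3.1 Routine States and the Gradient Decomposition

**Definition 3.1 (Routine state, decision density).** A state $s$ is *routine* if the conditional law $\mathcal L(R\mid s_t=s,a_t=a)$ is the same for all actions $a$ supported by the policy at $s$. Otherwise it is *critical*. If a rollout has $\bar C$ critical turns on average, its *decision density* is $\rho=\bar C/T$.

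The number $N_R$ of routine turns therefore has mean $(1-\rho)T$. Let $\Phi_C$ and $\Phi_R$ be the sums of $u_t$ over critical and routine turns, and write
$$\hat g_{\rm traj}=\hat g_C+\hat g_R,\qquad \hat g_C=\hat A\Phi_C,\qquad \hat g_R=\hat A\Phi_R.$$
Let $\hat g_{{\rm turn},C}$ be the sum of $A_tu_t$ over critical turns.

### 3.2 One Identity for Both Estimators

**Lemma 3.1 (Routine identity).** Let $F$ be a bounded measurable function of $(R,R')$. On the event that $s_t$ is routine,
$$\mathbb E[F\mid s_t,a_t]=\mathbb E[F\mid s_t].\tag{1}$$

*Proof.* Given $(s_t,a_t)=(s,a)$, the pair $(R,R')$ has law $\mathcal L(R\mid s,a)\otimes\mathcal L(R')$, because the rollouts are independent. For routine $s$, this law does not depend on $a$. ∎

**Interpretation.** At a routine turn, any weight computed from the returns has the same effect on the mean gradient as a function of the state. It acts as a baseline, however nonlinear it is in $R$.

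### 3.3 Structural SNR Scaling

Fix $\bar C>0$ and let $T=\bar C/\rho\to\infty$. The following assumptions concern a fixed coordinate $k$. All their constants are positive, finite and independent of $T$.

**Assumption A1 (Stable critical part).** Both $|\mathbb E\hat g_{{\rm turn},C,k}|$ and $|\mathbb E\hat g_{C,k}|$ lie in $[m_\mu,M_\mu]$. In addition, $m_C\le\operatorname{Var}\hat g_{{\rm turn},C,k}\le M_C$ and $\operatorname{Var}\hat g_{C,k}\le M_C$.

**Assumption A2 (Non-degenerate routine part).** For a sigma-field $\mathcal H_C$ with respect to which $\hat A$ and $N_R$ are measurable:

- (a) $\mathbb EN_R\ge c_NT$;
- (b) $\mathbb E[\hat A^2N_R]\ge c_A\,\mathbb EN_R$;
- (c) $c_RN_R\le\mathbb E[\Phi_{R,k}^2\mid\mathcal H_C]\le C_RN_R$ almost surely.

PR generate $\mathcal H_C$ from $N_R$, the returns and the critical part of the trajectory. The particular choice plays no role here. We list (a) to keep their labels, but never use it.

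**Proposition 3.1 (Signal dilution law; PR, Proposition 3.2).** Under A1, A2(b) and A2(c), as $\rho\to0$,
$$\frac{\mathrm{SNR}_k(\hat g_{\rm turn})}{\mathrm{SNR}_k(\hat g_{\rm traj})}=\Theta(\rho^{-1/2}).$$

*Proof.* We drop the index $k$. Taking $F=R$ in (1) gives $A_t=0$ at routine turns. Thus $\hat g_{\rm turn}=\hat g_{{\rm turn},C}$, whose SNR is $\Theta(1)$ by A1.

Taking $F=\hat A$ gives, at routine turns,
$$\mathbb E[\hat Au_t\mid s_t]=\mathbb E\big[\mathbb E[\hat A\mid s_t,a_t]\,u_t\bigm| s_t\big]=\mathbb E[\hat A\mid s_t]\;\mathbb E[u_t\mid s_t]=0.\tag{2}$$
Hence $\mathbb E\hat g_R=0$, and $|\mathbb E\hat g_{\rm traj}|=|\mathbb E\hat g_C|=\Theta(1)$ by A1.

Only $\operatorname{sd}(\hat g_{\rm traj})$ remains. Multiply A2(c) by $\hat A^2$ and take expectations, using A2(b) on the left and $\hat A^2N_R\le M_A^2T$ on the right:
$$c_Rc_A(1-\rho)T\;\le\;\mathbb E[\hat g_R^2]=\operatorname{sd}(\hat g_R)^2\;\le\;C_RM_A^2T.\tag{3}$$
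By the triangle inequality and A1,
$$|\operatorname{sd}(\hat g_{\rm traj})-\operatorname{sd}(\hat g_R)|\le\operatorname{sd}(\hat g_C)\le\sqrt{M_C}.\tag{4}$$
So $\operatorname{sd}(\hat g_{\rm traj})=\Theta(\sqrt T)=\Theta(\rho^{-1/2})$, and the trajectory-level SNR is $\Theta(\rho^{1/2})$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Interpretation.** A2 enters only in (3). Under A1 alone, whenever the SNRs are defined, their ratio equals $\kappa\,(\operatorname{sd}(\hat g_{R,k})+\delta)$, where
$$|\delta|\le\sqrt{M_C},\qquad \kappa=\frac{\mathrm{SNR}_k(\hat g_{\rm turn})}{|\mathbb E\hat g_{C,k}|}\in\left[\frac{m_\mu}{M_\mu\sqrt{M_C}},\ \frac{M_\mu}{m_\mu\sqrt{m_C}}\right].$$
The law therefore holds exactly when the routine variance is $\Theta(1/\rho)$. Keeping only the upper half of A2(c) gives PR's upper envelope $O(\rho^{-1/2})$.

**Corollary 3.1 (Pooled SNR; PR, Corollary 3.1).** Let $d$ be fixed and assume A2(b). Suppose the upper bounds in A1 and A2(c) hold at every coordinate, and the lower bounds hold at one coordinate $k^\star$. Then
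$$\frac{\mathrm{SNR}(\hat g_{\rm turn})}{\mathrm{SNR}(\hat g_{\rm traj})}=\Theta(\rho^{-1/2}).$$
Appendix A.1 contains the proof.

### 3.4 Imperfect Critics

A critic that outputs $A_t+\epsilon_t$ produces the estimator $\hat g_{{\rm turn},\epsilon}=\hat g_{\rm turn}+Z$, where $Z=\sum_t\epsilon_tu_t$.

**Assumption A3 (Unbiased critic error).** With $\tau$ the sampled trajectory, $\mathbb E[Z\mid\tau]=0$, and $\sigma_{\epsilon,k}^2(T):=T^{-1}\mathbb E[\operatorname{Var}(Z_k\mid\tau)]$ is finite.

**Proposition 3.2 (Imperfect critic; PR, Proposition 3.3).** Under A1, A2(b), A2(c) and A3,
$$\frac{\mathrm{SNR}_k(\hat g_{{\rm turn},\epsilon})}{\mathrm{SNR}_k(\hat g_{\rm traj})}=\Theta\Big(\big(\rho+\sigma^2_{\epsilon,k}(T)\big)^{-1/2}\Big).$$
Appendix A.2 contains the proof.

### 3.5 Exact Routine Variance

A2(c) postulates that the second moment of the routine score grows linearly. A third use of (1), with $F=\hat A^2$, derives the growth we need from a condition on single turns. Let $I_k(s)=\mathbb E[u_{t,k}^2\mid s_t=s]$ be the Fisher information of the policy at $s$.

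**Proposition 3.3 (Routine variance).** If $I_k$ is bounded on routine states, then
$$\operatorname{Var}\hat g_{R,k}=\mathbb E\Big[\hat A^2\sum_{t:\ s_t\text{ routine}}I_k(s_t)\Big].$$
In particular, Proposition 3.1 remains true if A2(c) is replaced by $c_R\le I_k(s)\le C_R$ for all routine $s$.

Appendix A.3 contains the proof.

## 4. A Controlled Example

One might try to shorten the proof further by asserting that the variances of $\hat g_C$ and $\hat g_R$ add. This can fail under A1 and A2.

**Environment design.** Let $T=n+1$ with $n\ge1$. Actions are $\pm1$, the state is the action history, and $\hat A=R=\mathbf 1\{a_n=1\}$. Take $\pi_\theta(a\mid s)\propto e^{\theta a h(s)}$ at $\theta=0$, so the actions are independent fair signs and $u_t=a_th(s_t)$. Fix $\lambda\in\{-1,1\}$. Set $h=\sqrt n$ at the first turn, $h=1+\lambda a_0$ at the last turn, and $h=0$ in between. Only the last turn is critical, and
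$$\hat g_{\rm turn}=\tfrac12(1+\lambda a_0),\qquad \hat g_C=R(1+\lambda a_0),\qquad \hat g_R=\sqrt n\,Ra_0.$$

**Result.** The first two variables have mean $1/2$, and their variances are $1/4$ and $3/4$. So A1 holds. Since $\Phi_R^2=N_R=n$ and $\mathbb E\hat A^2=1/2$, A2 holds for every admissible $\mathcal H_C$. Nevertheless,
$$\operatorname{Cov}(\hat g_C,\hat g_R)=\frac{\lambda\sqrt n}{2},\qquad \operatorname{Var}\hat g_{\rm traj}=\frac n2+\lambda\sqrt n+\frac34.$$
Consequently $\operatorname{sd}(\hat g_{\rm traj})-\operatorname{sd}(\hat g_R)\to\lambda/\sqrt2$.

**Interpretation.** A routine action can change a later critical score without changing the return distribution. The cross term can then be unbounded and of either sign, and the $O(1)$ error in (4) cannot be improved to $o(1)$.

## 5. Related Work

**Signal dilution.** The theorem, its pooled and imperfect-critic versions, and the critical/routine decomposition are due to PR. Steps (3) and (4) condense the corresponding steps of their Appendix A. Their Lemma 3.1 contains a version of (1) conditional on the other rollouts. Our change is to read (1) directly from the joint law of the returns and to use it for both estimators.

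**Baselines and hindsight.** That a baseline contributes no expected gradient goes back to Williams (1992). Mesnard et al. (2021, Theorem 2) show that a baseline may use future information that is conditionally independent of the action given the state. Equation (2) applies their idea with the group's returns as that information. Harutyunyan et al. (2019) observe that an action has zero advantage when it leaves the return distribution unchanged.

**Variance and horizon.** Papini et al. (2022) and Wei et al. (2026) bound policy-gradient variance from above in terms of the horizon. Wang et al. (2026) give an $\Omega(T)$ variance bound for GRPO, starting from the standard fact that scores are martingale differences. Proposition 3.3 shows that, at routine turns, the resulting orthogonality survives weighting by $\hat A^2$.

## 6. Discussion

The main proof uses the product form of one conditional law, the score identity, the tower property and the triangle inequality. Compared with the original, it dispenses with the frozen rollouts, the auxiliary means, the expansion over actions, the separate treatment of the two estimators, and A2(a). Because no sum over actions appears, it also covers continuous actions.

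The limits of the theorem are unchanged. Routine states must be exactly routine, and $\hat A$ must depend on the rollouts only through their returns. Whether A1 and A2 hold for a given language-model agent is an empirical question that we do not address.

## 7. Conclusion

At a routine turn, the exact advantage is zero and the trajectory-level advantage acts as a baseline. Routine turns therefore leave the turn-level estimator untouched and add centered noise to the trajectory-level one. That noise has size $\Theta(\rho^{-1/2})$, which gives the signal dilution law.

## Impact Statement

This note simplifies an existing theoretical result and introduces no new system or dataset.

## Appendix A. Proofs of the extensions

### A.1 Pooled SNR

*Proof of Corollary 3.1.* Sum the squared means, the variances and the conditional second moments over coordinates, retaining only $k^\star$ for the lower bounds. This gives A1 and A2(c) for the full vectors, with Euclidean norms in place of absolute values and $\operatorname{sd}^2$ in place of variance. The lower constants are unchanged, and the upper constants become $\sqrt d\,M_\mu$, $dM_C$ and $dC_R$. The proof of Proposition 3.1 now applies as written, with $\mathbb E\|\hat g_R\|^2$ in (3). ∎

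### A.2 Imperfect critic

*Proof of Proposition 3.2.* By A3, $Z_k$ is centered and has variance $T\sigma_{\epsilon,k}^2$. It is uncorrelated with $\hat g_{{\rm turn},k}$, which is a function of $\tau$. Adding it therefore multiplies the turn-level SNR by
$$\Big(1+\frac{T\sigma_{\epsilon,k}^2}{\operatorname{Var}\hat g_{{\rm turn},k}}\Big)^{-1/2}=\Theta\Big(\big(1+\sigma_{\epsilon,k}^2/\rho\big)^{-1/2}\Big),$$
since $\operatorname{Var}\hat g_{{\rm turn},k}\in[m_C,M_C]$ and $T=\bar C/\rho$. Multiplying by the ratio in Proposition 3.1 gives the claim. ∎

### A.3 Routine variance

*Proof of Proposition 3.3.* Let $\chi_t=\mathbf 1\{s_t\text{ routine}\}$, $v_t=\chi_tu_{t,k}$ and $w_t=\mathbb E[\hat A^2\mid s_t]$. Each $v_t$ is square-integrable because $I_k$ is bounded on routine states.

Write $H_t=(s_0,a_0,\dots,s_t)$ for the history. The Markov property and (1) give $\mathbb E[\hat A^2\mid H_t,a_t]=w_t$ when $\chi_t=1$. The score identity gives $\mathbb E[v_t\mid H_t]=0$. For $j<t$, it follows that
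$$\mathbb E[\hat A^2v_jv_t]=\mathbb E[w_tv_jv_t]=\mathbb E\big[w_tv_j\,\mathbb E[v_t\mid H_t]\big]=0.$$
On the diagonal,
$$\mathbb E[\hat A^2v_t^2]=\mathbb E[w_tv_t^2]=\mathbb E[w_t\chi_tI_k(s_t)]=\mathbb E[\hat A^2\chi_tI_k(s_t)].$$
Since $\hat g_{R,k}=\hat A\sum_tv_t$ is centered by (2), expanding its square proves the formula.

If $c_R\le I_k\le C_R$ on routine states, the variance lies between $c_R\,\mathbb E[\hat A^2N_R]$ and $C_R\,\mathbb E[\hat A^2N_R]$. This yields (3), the only step at which A2(c) was used. ∎
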